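# A Two-Thirds Law for Efficient Transfer Learning of Word Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-trained word embeddings are often adapted to a specialized domain in which only a few words change meaning. We determine how much domain text this requires when the learner must run in polynomial time. Suppose that $s$ of $d$ words change, that the embedding dimension is fixed, and that we observe $n$ word pairs from a linear or log-bilinear (GloVe) model with bounded scores. Exhaustive search attains excess log-loss of order $s/n$. We give a polynomial-time estimator whose excess log-loss is, up to logarithms,
$$\min\{(s/n)^{2/3},\ s^2/n,\ d/n\}.$$
It allows arbitrary known frequency factors and needs no compatibility, incoherence or conditioning assumption. We then prove that all three terms are optimal for polynomial-time algorithms, under the planted clique and planted dense subgraph conjectures. Planted clique alone implies that the exponent $2/3$ cannot be improved. Efficient transfer is therefore possible with a corpus size that does not depend on the vocabulary, but in the data-scarce regime accuracy $\epsilon$ costs $s/\epsilon^{3/2}$ word pairs rather than $s/\epsilon$.

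**Key words:** word embeddings, transfer learning, group sparsity, matrix factorization, statistical–computational gaps

## 1. Introduction

Firms that analyze clinical notes, contracts or financial reports rarely have enough text to train word embeddings from scratch. They start from embeddings trained on a large general corpus (the *proxy* data) and adapt them using a small domain corpus (the *gold* data). Xu et al. (2021) observed that few words acquire a new meaning in a given domain. They modeled the gold embeddings as a perturbation of $s$ rows of the proxy embeddings. They then showed that a group-sparse estimator has gold-sample error governed by $s$ rather than by the vocabulary size $d$.

That guarantee requires a compatibility condition, and its extension to local minima requires a further assumption on the optimization landscape. The conditions are justified through the conditioning and spread of the embeddings. They need not hold when, for example, a domain's jargon develops a semantic direction that general English does not use. The theory also covers only linear factorization, while the log-bilinear GloVe model (Pennington et al. 2014) is studied empirically.

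This leaves the basic question open: *if we know only that $s$ words changed, how much text does an efficient algorithm need?* We answer it for the task of predicting word co-occurrences. To reach excess log-loss $\epsilon$ with embeddings of fixed dimension, the number of word pairs needed is essentially
$$
\frac{s}{\epsilon}\ \text{ with unlimited computation},\qquad
\min\Big\{\frac{s}{\epsilon^{3/2}},\ \frac{s^2}{\epsilon},\ \frac{d}{\epsilon}\Big\}\ \text{ in polynomial time}.
$$
The upper bounds are unconditional. The polynomial-time lower bound rests on two standard conjectures.

The exponent has a simple explanation. Relearning the $D$ most frequent words costs $D/n$. Every other word has frequency at most $1/D$, so ignoring interactions between two such changed words costs $(s/D)^2$. The two costs balance at $D=(s^2n)^{1/3}$, which gives $(s/n)^{2/3}$.

Turning this into an estimator raises three challenges.

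First, a rare changed word can interact with a frequent changed word along a direction that is absent from the proxy embeddings. A direct spectral estimate of this interaction is too noisy. We learn the direction from the product of two independent count matrices, whose noise depends only on the geometric mean of the two frequencies.

Second, without a compatibility condition the group LASSO has only a "slow" rate. We apply it to rare words alone, where that rate turns out to be exactly $(s/n)^{2/3}$.

Third, a log-bilinear probability matrix does not have low rank. We build denoisers that barely amplify model error, so that they can be iterated to remove the nonlinearity.

### 1.1. Related Literature

Sparse differences between tasks were used for regression by Bastani (2021) and for embeddings by Xu et al. (2021). Later work on matrix transfer treats missing rows and columns (Jalan et al. 2025) and node-sparse differences between networks (Yan and Levin 2025). Chen et al. (2026) allow new latent directions, as we do. Their bound assumes incoherence, pays the ambient dimension for each new direction, and concerns near-global minimizers of a nonconvex problem. Without transfer, low-rank probability matrices can be learned efficiently from a sample of size linear in $d$ (Huang et al. 2018, Jain and Orlitsky 2020). We know of no earlier polynomial-time bound for embedding transfer that is free of both $d$ and conditioning assumptions.

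Zhang et al. (2014) showed that restricted eigenvalue conditions, though statistically unnecessary for prediction, matter computationally in sparse regression. Planted clique lower bounds for sparse matrix problems go back to Berthet and Rigollet (2013), Ma and Wu (2015) and Hajek et al. (2015). Closest to our lower bound is Brennan et al. (2018), who determine the detection threshold for a sparse rank-one matrix in gaussian noise. Our hard instances are co-occurrence versions of such planted problems. We use a variant of their reflection cloning, together with a signed-kernel construction in the spirit of Lou et al. (2024). Our main contribution is the matching algorithm, which shows that no choice of frequencies or proxy embeddings is harder than these instances.

The algorithm draws on several known tools:

- group LASSO inequalities (Lounici et al. 2011);
- diagonal-free Gram matrices (Florescu and Perkins 2016);
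- median-of-means estimation (Hsu and Sabato 2016);
- removal of high-leverage points (Dunagan and Vempala 2004, Kelner et al. 2023);
- gradient iterations for monotone links and with an enlarged rank (Kakade et al. 2011, Jain et al. 2014).

## 2. Problem Formulation

We describe the corpus model (§2.1), the relation between the two domains (§2.2), and our estimator (§2.3).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The entrywise norms are $|\cdot|_\infty$ and $|\cdot|_1$. The squared Hellinger distance is $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2\le \mathrm{KL}(P\|Q)$. The symbols $C$, $\lesssim$ and $\asymp$ involve constants that depend only on the link function and on fixed exponents, and $\widetilde O$ also hides powers of $\log n$. Running time is counted in real arithmetic, with eigendecompositions and draws from standard distributions as polynomial-time primitives.

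### 2.1. Co-occurrence Model

Let $\mu,\nu$ be known probability vectors on $[d]$, which we call the frequency factors of words and contexts. They are arbitrary and may, for instance, follow Zipf's law. Rows and columns of zero frequency are discarded. Let $g$ be a known link function with
$$1/K\le g(x),\,g'(x)\le K\qquad\text{for }x\in[-1,1],$$
where $K\ge2$ is a constant. A score matrix $\Theta\in[-1,1]^{d\times d}$ defines the distribution
$$
P_\Theta(i,j)=\mu_i\nu_j f_\Theta(i,j),\qquad f_\Theta(i,j)=\frac{g(\Theta_{ij})}{z(\Theta)},
$$
where $z(\Theta)\in[1/K,K]$ is the normalizing constant. The gold data are $n$ independent word pairs from $P^*=P_{\Theta^*}$.

The link $g(x)=e^{Bx}$ gives the log-bilinear model behind GloVe, with bias terms $\log\mu_i$ and $\log\nu_j$. The link $g(x)=2+x$ gives a low-rank probability matrix whenever $\Theta$ has low rank.

We measure error by the excess log-loss $\mathrm{KL}(P^*\|\widehat P)$, which is meaningful even when the embeddings are not identifiable. Define $\|A\|_w^2=\sum_{ij}\mu_i\nu_jA_{ij}^2$. Since $K^{-2}\le f_\Theta\le K^2$ and $\mathrm{KL}\le\chi^2$,
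$$
\mathrm{KL}(P_\Theta\|P_{\Theta'})\le K^2\|f_\Theta-f_{\Theta'}\|_w^2\le C\|\Theta-\Theta'\|_w^2. \tag{1}
$$

### 2.2. Transfer Learning

We are given pre-trained word and context embeddings $U_p,V_p\in\mathbb R^{d\times r}$. Their score matrix $\Theta_p=U_pV_p^T$ satisfies $|\Theta_p|_\infty\le1$.

**Definition 1.** For $0<\rho\le4$, the class $\mathcal C(s,\rho)$ consists of the matrices
$$\Theta=(U_p+\Delta_U)(V_p+\Delta_V)^T,\qquad|\Theta|_\infty\le1,$$
such that $\Delta_U$ and $\Delta_V$ each have at most $s$ nonzero rows, and all entries of $\Delta_UV_p^T$, $U_p\Delta_V^T$ and $\Delta_U\Delta_V^T$ lie in $[-\rho,\rho]$.

The parameter $\rho$ is the size of the shift. If all embeddings lie in the unit ball, every change of $s$ words belongs to $\mathcal C(s,4)$. The proxy embeddings may be rank deficient, and symmetric factorizations are included.

We assume throughout that $s,r\le d$ and $sr\le\rho^2n$. If the last inequality fails, the pre-trained model already has error $O(\rho^2)=O(sr/n)$. The *worst-case risk* of an estimator is the supremum of $\mathbb E\,\mathrm{KL}(P^*\|\widehat P)$ over $\mu,\nu,U_p,V_p$ and $\Theta^*\in\mathcal C(s,\rho)$.

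### 2.3. Estimation Procedure

Let $L=\log n$. We hold out half of the data and split the other half into $CL^2$ batches. Each batch has size $m\asymp n/L^2$, a power of two.

Fix a guess $\zeta\in[1/K,K]$ of $z(\Theta^*)$ and set $\Theta_0=\Theta_p$. We perform $T=\lceil K^4L\rceil$ rounds of the following steps.

1. For each of $O(L)$ fresh batches, with counts $N_{ij}$, form the matrix with entries
$$
\sqrt{\mu_i\nu_j}\,\Big[(\Theta_t-\Theta_p)_{ij}+\frac1K\Big(\frac{\zeta N_{ij}}{m\mu_i\nu_j}-g\big((\Theta_t)_{ij}\big)\Big)\Big]. \tag{2}
$$
2. Pass these matrices to a denoiser, which returns a matrix $\widehat M$.
3. Let $(\Theta_{t+1})_{ij}$ be $(\Theta_p)_{ij}+\widehat M_{ij}/\sqrt{\mu_i\nu_j}$, clipped to $[-1,1]$.

We use two denoisers, both specified in Appendix B. The *spectral denoiser* sorts words into frequency bands. It learns $O(r)$ new directions for each pair of bands whose product of frequencies is large, and then solves a convex group LASSO. The *entrywise denoiser* sets aside a few high-leverage words and solves a group LASSO over rows, columns and single entries.

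We run the procedure with each denoiser and each $\zeta$ on a grid of mesh $n^{-1/2}$. Among the resulting densities $f=f_{\Theta_T}$, we select the one that minimizes $\|f\|_w^2$ minus twice the average of $f$ on the held-out data. We call the resulting distribution $\widehat P^{TL}$.

## 3. Transfer Learning in Polynomial Time

We first bound the error of our estimator (§3.1) and then show that it cannot be improved efficiently (§3.2).

### 3.1. Main Result

**Theorem 1.** *Let $\Theta^*\in[-1,1]^{d\times d}$ be arbitrary, and let $\omega=\inf_{\Theta\in\mathcal C(s,\rho)}\|\Theta-\Theta^*\|_w$. The estimator $\widehat P^{TL}$ runs in time polynomial in $n$ and $d$, and*
$$
\mathbb E\,\mathrm{KL}(P^*\|\widehat P^{TL})\le C\omega^2+C\log^6 n\cdot\min\Big\{\Big(\frac{\rho sr}{n}\Big)^{2/3},\ \frac{sr(s+r)}{n},\ \frac{dr}{n}\Big\}.
$$

The proof is in Appendix A. The first two terms of the minimum do not involve $d$, even logarithmically. No term involves the smallest word frequency or a singular value of the embeddings. The quantity $\omega$ vanishes when exactly $s$ words change. Otherwise it absorbs errors in the pre-trained embeddings and small changes in the remaining words.

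**Remark 1 (Running text).** Suppose that the corpus is one stationary Markov chain whose consecutive pairs have law $P^*$. Each transition into word $j$ has probability at least $K^{-2}\nu_j$. Pairs spaced $C\log n$ apart are therefore within total variation $n^{-2}$ of an independent sample. Theorem 1 applies to them at the cost of one more logarithm.

**Remark 2 (Embeddings).** For the GloVe link, $\log f_{\Theta^*}$ is within $B\omega$ of a matrix of rank $r+1$. The proof bounds $\mathbb E\|\log\widehat f-\log f_{\Theta^*}\|_w^2$ at the rate of Theorem 1, where $\widehat f$ is the selected density. A weighted truncated SVD of $\log\widehat f$ thus gives $(r+1)$-dimensional embeddings whose inner products have squared $\|\cdot\|_w$ error of the same order.

### 3.2. Computational Lower Bound

Let $\mathcal G(N,k,p,q)$ be the following random graph on $N$ vertices. A set of $k$ vertices is chosen uniformly. Edges then appear independently, with probability $p$ inside the set and $q$ elsewhere.

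**Conjecture 1 (Planted clique).** *For each $\xi\in(0,1/2)$, no randomized polynomial-time test distinguishes $\mathcal G(N,\lfloor N^{1/2-\xi}\rfloor,1,1/2)$ from the Erdős–Rényi graph of density $1/2$ with vanishing error.*

**Conjecture 2 (Planted dense subgraph recovery).** *Let $\alpha>0$ and $\gamma\ge0$ satisfy $\alpha+2\gamma<1$, and let $1/2<\beta<(1+\alpha)/2+\gamma$. Put $q=N^{-\alpha}$ and $p=q(1+N^{-\gamma})$. No randomized polynomial-time algorithm recovers the planted set of $\mathcal G(N,\lfloor N^\beta\rfloor,p,q)$ exactly with probability tending to one.*

The second conjecture goes back to Chen and Xu (2016); see Brennan et al. (2018, Conjecture 2.2). Schramm and Wein (2022) and Li (2026) give evidence based on low-degree polynomials.

**Theorem 2.** *Suppose that $g$ is analytic at $0$. Fix $0<a\le b$ and $c\ge0$ with $a+2c<1$. Let $r=1$, $s=\lceil n^a\rceil$, $d=\lceil n^b\rceil$ and $\rho=n^{-c}$, and define*
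$$\psi=\min\Big\{\frac{1+2a-2c}{3},\ 2a,\ b\Big\}.$$
*Assume Conjecture 1 if $\psi\le1/2$, and Conjecture 2 if $\psi>1/2$. Then, for every $\eta>0$, no randomized polynomial-time estimator has worst-case risk $O(n^{\psi-1-\eta})$.*

The proof is in Appendix C. Theorem 1 gives risk $\widetilde O(n^{\psi-1})$, so the two results match at every such polynomial scaling. Padding with zeros extends the lower bound to larger $r$, and the exponents match whenever $r=n^{o(1)}$. The lower bound allows the estimator to output any distribution.

Planted clique alone covers an open set of scalings in which the two-thirds term is strictly the smallest, such as a neighborhood of $(a,b,c)=(1/4,1,1/8)$. At $(a,b,c)=(1/4,1,0)$ it also rules out any general bound $\widetilde O((s/n)^\theta)$ with $\theta>2/3$ for shifts of constant size.

In the hard instances, the changed words move along a direction that the proxy embeddings do not use. The whole signal lies in the interaction $\Delta_U\Delta_V^T$. The assumptions of Xu et al. (2021) exclude this case, so there is no conflict with their results. Theorem 2 shows that some such restriction is necessary for an efficient algorithm to reach the rate $s/n$.

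## 4. Comparing Error Bounds

We now compare with what unlimited computation can achieve.

**Proposition 1.** *An exhaustive-search estimator has worst-case risk $O(sr\log n/n)$. If $2r\le d$, every estimator has worst-case risk $\gtrsim sr/n$.*

The proof, which is standard, is in Appendix D. Table 1 collects the rates. The proxy-only bound follows from (1). The gold-only bound is Theorem 1 with zero proxy embeddings and $s=d$.

| Estimator | Proxy only | Gold only | Efficient transfer | Exhaustive transfer |
|---|---|---|---|---|
| Error | $1$ | $d/n$ | $\min\{(s/n)^{2/3},\,s^2/n,\,d/n\}$ | $s/n$ |

*Table 1. Error bounds for fixed $r$ and $\rho\asymp1$, omitting logarithms.*

For a large vocabulary, the efficient rate is $(s/n)^{2/3}$ throughout $s\le n\le s^4$ and $s^2/n$ afterwards. Its ratio to the statistical rate grows from $1$ to $s$ as the corpus grows. In effect, an efficient learner pays for $\min\{(s^2n)^{1/3},s^2,d\}$ words although only $s$ have changed.

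## 5. Managerial Insights

First, a budget for domain text can be based on the amount of jargon and the desired accuracy. It need not depend on the vocabulary size or on how well conditioned the embeddings are.

Second, new concepts can be more expensive than a parameter count suggests. In the worst case, dividing the error by four takes eight times as much text. When $d\le s^2$ and the desired error is below the order of $(s/d)^2$, efficient transfer has essentially no worst-case advantage over retraining.

## 6. Conclusions

We have characterized the polynomial-time rate for adapting embeddings of which only a few change. Group sparsity alone removes the dependence on the vocabulary, for both linear and log-bilinear models. Under standard conjectures, efficiency changes the exponent from $1$ to $2/3$.

Our results assume bounded scores and known frequency factors, and the constants depend on $K$. We have not optimized the logarithms. The sharp dependence on a polynomially growing dimension $r$ remains open.

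## References

Bastani H (2021) Predicting with proxies: Transfer learning in high dimension. *Management Science* 67(5).

Berthet Q, Rigollet P (2013) Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Brennan M, Bresler G, Huleihel W (2018) Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*; arXiv:1806.07508.

Chen E, Chai J, Liu X, Yan Y (2026) Transfer denoising of low-rank plus sparse matrices under ambient and rank growth. arXiv:2601.21873.

Chen Y, Xu J (2016) Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR* 17.

Dunagan J, Vempala S (2004) Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68(2).

Florescu L, Perkins W (2016) Spectral thresholds in the bipartite stochastic block model. *COLT*.

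Hajek B, Wu Y, Xu J (2015) Computational lower bounds for community detection on random graphs. *COLT*.

Hsu D, Sabato S (2016) Loss minimization and parameter estimation with heavy tails. *JMLR* 17.

Huang Q, Kakade S, Kong W, Valiant G (2018) Recovering structured probability matrices. *ITCS*; arXiv:1602.06586.

Jain A, Orlitsky A (2020) Linear-sample learning of low-rank distributions. *NeurIPS*; arXiv:2010.00064.

Jain P, Tewari A, Kar P (2014) On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Jalan A, Jedra Y, Mazumdar A, Mukherjee SS, Sarkar P (2025) Optimal transfer learning for missing not-at-random matrix completion. *ICML*.

Kakade S, Kalai A, Kanade V, Shamir O (2011) Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

Kelner J, Koehler F, Meka R, Rohatgi D (2023) Feature adaptation for sparse linear regression. *NeurIPS*.

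Li Z (2026) Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410.

Lou M, Bresler G, Pananjady A (2024) Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Lounici K, Pontil M, van de Geer S, Tsybakov AB (2011) Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39(4).

Ma Z, Wu Y (2015) Computational barriers in minimax submatrix detection. *Ann. Statist.* 43(3).

Pennington J, Socher R, Manning CD (2014) GloVe: Global vectors for word representation. *EMNLP*.

Schramm T, Wein AS (2022) Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50(3).

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12(4).

Xu K, Zhao X, Bastani H, Bastani O (2021) Group-sparse matrix factorization for transfer learning of word embeddings. arXiv:2104.08928.

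Yan H, Levin K (2025) Estimating multiple weighted networks with node-sparse differences and shared low-rank structure. arXiv preprint.

Zhang Y, Wainwright MJ, Jordan MI (2014) Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## Appendix A: Error Bound of the Transfer Learning Estimator

We may assume that $n$ exceeds a large constant. Write $\overline A_{ij}=\sqrt{\mu_i\nu_j}A_{ij}$, so that $\|\overline A\|_F=\|A\|_w$. Let $U=\mathrm{diag}(\mu)^{1/2}U_p$ and $V=\mathrm{diag}(\nu)^{1/2}V_p$.

Given the earlier rounds, the matrix (2) equals $F+W$. Here $F$ is its mean, which satisfies $\|F\|_F\le C$, and
$$
W=\frac1m\sum_{l=1}^m(\Xi_l-\mathbb E\Xi_l),\qquad \Xi_l=\frac{\zeta}{K}\cdot\frac{e_{i_l}e_{j_l}^T}{\sqrt{\mu_{i_l}\nu_{j_l}}},\qquad (i_l,j_l)\sim P^*.
$$
We call $F+W$ a *copy* of $F$. Since $\zeta\le K$ and $P^*(i,j)\le K^2\mu_i\nu_j$, every fixed matrix $A$ satisfies
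$$
\mathbb E\langle W,A\rangle^2\le K^2\|A\|_F^2/m. \tag{3}
$$

We call a matrix $M$ *admissible* if
$$M=X+Y+Z,\qquad X=\Delta V^T,\quad Y=U\Gamma^T,\quad Z=\Delta\Gamma^T,$$
and the following two conditions hold.

- The nonzero rows of $\Delta$ and $\Gamma$ lie in sets $S\subseteq\{i:\mu_i>1/m\}$ and $S'\subseteq\{j:\nu_j>1/m\}$, each of size at most $s$.
- The $(i,j)$ entries of $X$, $Y$ and $Z$ are at most $\rho\sqrt{\mu_i\nu_j}$ in absolute value.

An admissible matrix has rank at most $2r$, because $M=\Delta(V+\Gamma)^T+U\Gamma^T$.

**Proposition 2.** *Let $\delta=K^{-2}$, $D=\min\{d,(\rho^2s^2m/r)^{1/3}\}$ and $\phi=Dr/m$. Fix $F$ and an admissible $M$, and let $E=F-M$. Given $O(L)$ independent copies of $F$, each denoiser runs in polynomial time, and each of the following holds with probability at least $1-n^{-2}$.*

*(a) The spectral denoiser satisfies $\|\widehat M-M\|_F\le(1+\delta)\|E\|_F+CL^2\sqrt\phi$.*

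*(b) The entrywise denoiser satisfies $\|\widehat M-M\|_F\le\|E\|_F+C\sqrt{Lsr(s+r)/m}$.*

We prove this in Appendix B. Note that $E$ is arbitrary.

**Proof of Theorem 1.** Take a member of $\mathcal C(s,\rho)$ within $\omega+1/n$ of $\Theta^*$. Set to zero the rows of $\Delta_U$ and $\Delta_V$ whose frequency is at most $1/m$. This changes scores by at most $3\rho$, on a set of cells of $\mu\otimes\nu$-mass at most $2s/m$. We obtain an admissible $M$ with
$$
\omega':=\|\overline{\Theta^*-\Theta_p}-M\|_F\le\omega+C\sqrt{s/m}.
$$

Consider a grid point $\zeta$ with $|\zeta-z(\Theta^*)|\le n^{-1/2}$, and let $e_t=\|\Theta_t-\Theta^*\|_w$. In round $t$, the matrix $F-\overline{\Theta^*-\Theta_p}$ is the weighted version of
$$
(\Theta_t-\Theta^*)-\frac{g(\Theta_t)-g(\Theta^*)}{K}+\frac{\zeta-z(\Theta^*)}{K}f_{\Theta^*}.
$$
Since $0\le1-g'/K\le1-\delta$, the mean value theorem gives
$$\|E\|_F\le(1-\delta)e_t+Kn^{-1/2}+\omega'.$$

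Let $\mathcal E$ be the additive term in Proposition 2 for the denoiser in use. Clipping cannot increase the distance to $\Theta^*$. Hence, outside an event of probability $Tn^{-2}$, every round satisfies
$$
e_{t+1}\le\|\widehat M-M\|_F+\omega'\le(1-\delta^2)e_t+3\omega'+2Kn^{-1/2}+\mathcal E.
$$
Since $e_0\le2$ and $T\ge L/\delta^2$, we get $e_T^2\le C(\omega^2+s/m+\mathcal E^2)$. We always have $e_T\le2$, so the same bound holds in expectation.

There are $O(\sqrt n)$ candidates. By Lemma 6 and (1), the selected one has expected loss at most $C(\omega^2+s/m+\mathcal E^2+L/n)$, with the smaller of the two values of $\mathcal E$. Finally, $m\asymp n/L^2$, and each term in the minimum of the theorem is at least $sr/n$. ∎

## Appendix B: The Two Denoisers

### B.1. A Group LASSO Inequality

**Lemma 1.** *Let $\mathcal L_0,\dots,\mathcal L_G$ be fixed subspaces of matrices, with sum $\mathcal L$. Suppose that $G\le n^5$, that $\dim\mathcal L_k\le w_k^2$ for all $k$, and that $w_k\ge1$ for $k\ge1$. Put $\lambda=12K/\sqrt m$. From $O(L)$ copies of $F$ one can compute $\widehat M\in\mathcal L$ in polynomial time such that the following holds with probability at least $1-n^{-4}$.*

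*Let $M'=\sum_kM_k$ with $M_k\in\mathcal L_k$, and let $E'$ be the projection of $F-M'$ onto $\mathcal L$.*

*(i) We have*
$$\|\widehat M-M'\|_F\le\|E'\|_F+\lambda w_0+\Big(2\lambda\sum_{k\ge1}w_k\|M_k\|_F\Big)^{1/2}+n^{-2}.$$

*(ii) Suppose that $\mathcal L_0=\{0\}$, that $M_k=0$ outside a set $\mathcal S$, and that all $H_k\in\mathcal L_k$ satisfy*
$$
\sum_{k\in\mathcal S}w_k\|H_k\|_F\le\kappa\Big\|\sum_kH_k\Big\|_F+\frac14\sum_kw_k\|H_k\|_F. \tag{4}
$$
*Then $\|\widehat M-M'\|_F\le\|E'\|_F+2\lambda\kappa+n^{-2}$.*

**Proof.** Let $\Pi_k$ project onto $\mathcal L_k$, and let $Q=\mathrm{Id}-\Pi_0$. We estimate $\Pi_0F$ and, for $k\ge1$, $\Pi_kQF$. These depend only on the projection of $F$ onto $\mathcal L$, so we may assume $F\in\mathcal L$.

By (3) and Markov's inequality, a single copy estimates the $k$th quantity within $2Kw_k/\sqrt m$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability $1-n^{-4}$ a strict majority of the copies do so for every $k$. We work on this event.

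Let $z_k$ be the single-copy estimate that is the center of the smallest ball containing a strict majority of the estimates. This ball has radius at most $4Kw_k/\sqrt m$ and contains an accurate estimate. So $z_k$ has error at most $6Kw_k/\sqrt m=\lambda w_k/2$.

Let $(\widehat H_k)_{k\ge1}$ minimize the convex function
$$
\frac12\Big\|Q\sum_{k\ge1}H_k\Big\|_F^2-\sum_{k\ge1}\langle z_k,H_k\rangle+\lambda\sum_{k\ge1}w_k\|H_k\|_F
$$
over $H_k\in\mathcal L_k$, and set $\widehat M=z_0+Q\sum_k\widehat H_k$.

The objective is at least $\frac\lambda2\sum_kw_k\|H_k\|_F-\frac12\|F\|_F^2$, so the search may be confined to a known ball of polynomial radius. The objective is also strongly convex in $Q\sum_kH_k$. Solving to inverse-polynomial accuracy therefore changes $\widehat M$ by at most $n^{-2}$, and it suffices to analyze the exact minimizer.

Put $R_k=\widehat H_k-M_k$ and $R=Q\sum_{k\ge1}R_k$. The first-order optimality condition gives
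$$
\|R\|_F^2\le\langle QE',R\rangle+\lambda\sum_{k\ge1}w_k\Big(\tfrac12\|R_k\|_F+\|M_k\|_F-\|\widehat H_k\|_F\Big). \tag{5}
$$
Each parenthesis is at most $2\|M_k\|_F$. Hence
$$\|R\|_F\le\|QE'\|_F+\Big(2\lambda\sum_{k\ge1}w_k\|M_k\|_F\Big)^{1/2}.$$
The error $\widehat M-M'$ is the orthogonal sum of $R$ and $z_0-\Pi_0M'$. The latter has norm at most $\|\Pi_0E'\|_F+\lambda w_0$. The triangle inequality in $\mathbb R^2$ gives (i).

For (ii), the parenthesis in (5) is at most $\frac32\|R_k\|_F$ on $\mathcal S$, and it equals $-\frac12\|R_k\|_F$ off $\mathcal S$. By (4), the last term of (5) is at most $2\lambda\kappa\|R\|_F$. ∎

### B.2. The Spectral Denoiser

Partition the rows into *bands*. For each power of two $d_1$ with $2\le d_1\le m$, the band of *level* $d_1$ is $\{i:1/d_1<\mu_i\le2/d_1\}$. It has fewer than $d_1$ words. The remaining rows form a band of level $\infty$. Partition the columns in the same way.

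A band of finite level is *small* if it has at most $D$ words, and *large* otherwise. A rectangle $I\times J$, formed by bands of levels $d_1$ and $d_2$, is *active* if
$$d_1d_2\le\rho^2s^2/\phi.$$
We denoise each rectangle separately. In this subsection all matrices are restricted to the rectangle under consideration.

If a large band $I$ exists, then $D<d$, and so $D^3=\rho^2s^2m/r$. Moreover $d_1>D$, so every $i\in I$ has $\mu_i\le2/D$. Consequently
$$
\lambda\sqrt r\sum_{i\in S\cap I}\rho\sqrt{\mu_i}\le C\rho s\sqrt{\frac{r}{mD}}=C\phi. \tag{6}
$$
The same bound holds for large column bands.

**Inactive rectangles.** If either level is infinite, then $Z=0$. Otherwise
$$\|Z\|_F^2\le\rho^2\cdot\frac{2s}{d_1}\cdot\frac{2s}{d_2}\le4\phi.$$
We apply Lemma 1 with the row subspaces $\{e_iv^T:v\in\mathrm{col}(V)\}$ for $i\in I$, and the column subspaces $\{ue_j^T:u\in\mathrm{col}(U)\}$ for $j\in J$. They are treated according to their band.

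- Subspaces from a small band are merged into $\mathcal L_0$, with $w_0^2=2Dr$.
- Subspaces from a large band are penalized, with $w_k^2=r$.
- Subspaces from a band of infinite level are omitted. Such a band does not meet $S$ (or $S'$).

Take $M'=X+Y$. Row $i$ of $X$ has norm at most $\rho\sqrt{\mu_i}$, and column $j$ of $Y$ has norm at most $\rho\sqrt{\nu_j}$. Lemma 1(i) and (6) give
$$
\|\widehat M-M\|_F\le\|E\|_F+2\|Z\|_F+C\sqrt\phi\le\|E\|_F+C\sqrt\phi. \tag{7}
$$

**Active rectangles.** After transposing if necessary, assume $d_1\ge d_2$. If $D<d$, activity means $d_1d_2\le D^2$, so $J$ is small. If $D=d$, every band of finite level is small.

Take two copies $F_1=F+W_1$ and $F_2=F+W_2$, and form
$$\widehat\Sigma=\tfrac12(F_1^TF_2+F_2^TF_1).$$
Let $k_0=\lceil2r+6r/\delta^2\rceil$. Let $\Pi$ project onto the eigenvectors of the $k_0$ largest eigenvalues of $\widehat\Sigma$, with $\Pi=\mathrm{Id}$ if $|J|\le k_0$. Write $\Pi^\perp=\mathrm{Id}-\Pi$.

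**Lemma 2.** *With probability at least $1-4n^{-4}$,*
$$\|M\Pi^\perp\|_F\le\|E\Pi^\perp\|_F+\delta\|E\|_F+CL\sqrt\phi.$$

**Proof.** Let $A$ be a fixed matrix with $|I|$ rows and at most $m$ columns. Then $\|A^T\Xi_l\|\le\|A\|\sqrt{d_1d_2}$, and
$$
\mathbb E[A^T\Xi_l\Xi_l^TA]\preceq K^2|J|\,A^TA,\qquad \mathbb E[\Xi_l^TAA^T\Xi_l]\preceq K^2\|A\|_F^2\,\mathrm{Id}.
$$
By Lemma 5, with probability at least $1-n^{-4}$,
$$
\|A^TW\|\le CL\|A\|\Big(\sqrt{\frac{|J|+\mathrm{rank}\,A}{m}}+\frac{\sqrt{d_1d_2}}{m}\Big).
$$
Thus $\|A^TW\|\le\alpha_2\|A\|$ when $\mathrm{rank}\,A\le|J|$, and $\|W\|\le\alpha_1$, with the following values.

- If $D<d$, we use $d_2\le d_1\le m$ and take $\alpha_1=CL\sqrt{d_1/m}$ and $\alpha_2=CL\sqrt{d_2/m}$.
- If $D=d$, activity gives $d_1d_2\le\rho^2s^2m/(dr)\le16dm$, and we take $\alpha_1=\alpha_2=CL\sqrt{d/m}$.

In both cases,
$$\tau:=2\alpha_2^2+\alpha_1\alpha_2\le CL^2D/m.$$

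Apply the first bound to $W_1$ and $W_2$, with $A$ an orthonormal basis of $\mathrm{col}(F)$. Apply it also to $W_2$ with $A=W_1$, conditionally on $W_1$. Apply the second bound to $W_1$. For every unit vector $x$ we obtain
$$
\big|x^T\widehat\Sigma x-\|Fx\|^2\big|\le2\alpha_2\|Fx\|+\alpha_1\alpha_2\le\tfrac12\|Fx\|^2+\tau.
$$

The lemma is trivial if $\Pi=\mathrm{Id}$. Otherwise, the last display gives
$$
\|F\Pi^\perp\|^2\le2\lambda_{k_0+1}(\widehat\Sigma)+2\tau\le3\sigma_{k_0+1}^2(F)+4\tau\le\frac{3\|E\|_F^2}{k_0+1-2r}+4\tau.
$$
The final step uses Weyl's inequality and $\mathrm{rank}\,M\le2r$. Using the rank bound again,
$$
\|M\Pi^\perp\|_F^2=\langle M\Pi^\perp,(F-E)\Pi^\perp\rangle\le\|M\Pi^\perp\|_F\big(\sqrt{2r}\,\|F\Pi^\perp\|+\|E\Pi^\perp\|_F\big).
$$
The claim follows from the choice of $k_0$ and from $r\tau\le CL^2\phi$. ∎

We now apply Lemma 1 with fresh copies. The space $\{UH\Pi:H\in\mathbb R^{r\times|J|}\}$ has dimension at most $rD$, and we place it in $\mathcal L_0$. The row subspaces are $\{e_iv^T:v\in\mathrm{range}\,\Pi\}$. They are merged into $\mathcal L_0$ if $I$ is small, and are penalized with $w_k^2=k_0$ if $I$ is large. We take $w_0^2=(r+k_0)D$.

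Take $M'=M\Pi=Y\Pi+(X+Z)\Pi$. The first term lies in $\mathcal L_0$. The second is supported on the rows in $S$, and its row $i$ has norm at most $2\rho\sqrt{\mu_i}$. Every $H\in\mathcal L$ satisfies $H=H\Pi$, so $\|E'\|_F\le\|E\Pi\|_F$. Lemma 1(i) and (6) give
$$\|\widehat M-M\Pi\|_F\le\|E\Pi\|_F+C\sqrt\phi.$$
This error is orthogonal to $M\Pi^\perp$. Lemma 2 and the triangle inequality in $\mathbb R^2$ now yield
$$
\|\widehat M-M\|_F\le(1+\delta)\|E\|_F+CL\sqrt\phi. \tag{8}
$$

**Proof of Proposition 2(a).** There are $O(L^2)$ rectangles. Combine (7) and (8) by a union bound and Minkowski's inequality. ∎

### B.3. The Entrywise Denoiser

**Proof of Proposition 2(b).** Let $w^2=s+r$ and $\ell=1/(64w^2)$.

*Removing high-leverage words.* Let $\widetilde V$ be a matrix whose columns form an orthonormal basis of $\mathrm{col}(V)$, and denote its rows by $x_j^T$. Start with $\mathcal H'=\emptyset$, and let
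$$\Sigma=m^{-1}\mathrm{Id}+\sum_{j\notin\mathcal H'}x_jx_j^T.$$
While some $j\notin\mathcal H'$ has $x_j^T\Sigma^{-1}x_j>\ell/2$, add it to $\mathcal H'$ and update $\Sigma$. Each step multiplies $\det\Sigma$ by at most $1-\ell/2$. The eigenvalues of $\Sigma$ stay in $[1/m,1+1/m]$. Hence the process stops with
$$|\mathcal H'|\le2r\ell^{-1}\log(1+m)\le CLr(s+r).$$

Let $V_0$ be $\widetilde V$ with the rows in $\mathcal H'$ set to zero. Let $\mathcal V$ be the span of the left singular vectors of $V_0$ whose squared singular values are at least $1/m$, and let $\Pi_{\mathcal V}$ project onto it. Vectors in $\mathcal V$ vanish on $\mathcal H'$. For $j\notin\mathcal H'$, the stopping rule gives
$$\|\Pi_{\mathcal V}e_j\|^2\le2x_j^T\Sigma^{-1}x_j\le\ell. \tag{9}$$
Construct $\mathcal H$ and $\mathcal U$ from $U$ in the same way.

*Decomposing $M$.* We have $X=(X\widetilde V)\widetilde V^T$ and $\|X\widetilde V\|_F=\|X\|_F\le\rho$. So $X$ is the sum of three matrices: $X\Pi_{\mathcal V}$, a matrix supported on $S\times\mathcal H'$, and the remainder $(X\widetilde V)V_0^T(\mathrm{Id}-\Pi_{\mathcal V})$. The remainder has Frobenius norm at most $\rho/\sqrt m$. We decompose $Y$ in the same way.

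It follows that $M$ is within $2\rho/\sqrt m$ of a matrix $M'$ that is the sum of:

- rows in $\mathcal V$, indexed by $S$;
- columns in $\mathcal U$, indexed by $S'$;
- entries in $\Omega=\big(S\times(S'\cup\mathcal H')\big)\cup\big((S\cup\mathcal H)\times S'\big)$.

Let $I_0=\{i:\mu_i>1/m\}$ and $J_0=\{j:\nu_j>1/m\}$. We apply Lemma 1 with $\mathcal L_0=\{0\}$. The subspaces $\{e_iv^T:v\in\mathcal V\}$ for $i\in I_0$ and $\{ue_j^T:u\in\mathcal U\}$ for $j\in J_0$ have weight $w$. The single entries in $(I_0\cup\mathcal H)\times(J_0\cup\mathcal H')$ have weight $1$. Since $sr\le16n$, there are at most $n^5$ subspaces.

*Verifying (4).* Let $H=X'+Y'+Z'$ be any combination of row, column and entry terms. Put
$$t_1=\sum_i\|X'_{i\cdot}\|,\qquad t_2=\sum_j\|Y'_{\cdot j}\|,\qquad t_3=|Z'|_1.$$
By (9) and its analogue for $\mathcal U$, we have $|X'_{ij}|\le\sqrt\ell\|X'_{i\cdot}\|$ and $|Y'_{ij}|\le\sqrt\ell\|Y'_{\cdot j}\|$. Since $X'=(H-Y'-Z')\Pi_{\mathcal V}$,
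$$
\sum_{i\in S}\|X'_{i\cdot}\|\le\sqrt s\|H\|_F+s\ell\,t_2+\sqrt\ell\,t_3.
$$
The symmetric bound holds for the columns in $S'$.

In each row, $\Omega$ has at most $s$ cells outside the columns $\mathcal H'$, and $X'$ vanishes on those columns. The corresponding statement holds for $Y'$. Therefore
$$
\sum_{(i,j)\in\Omega}|Z'_{ij}|\le\sqrt{|\Omega|}\,\|H\|_F+s\sqrt\ell\,(t_1+t_2).
$$
Add these three inequalities with weights $w,w,1$. We have $s\ell+s\sqrt\ell/w\le1/4$ and $2w\sqrt\ell=1/4$. So (4) holds with
$$\kappa=2w\sqrt s+\sqrt{|\Omega|}\le C\sqrt{Lsr(s+r)}.$$
Lemma 1(ii) completes the proof. ∎

## Appendix C: Computational Lower Bound

Suppose that a polynomial-time estimator has worst-case risk $O(n^{\psi-1-\eta})$. The assumptions of Theorem 2 imply
$$a\le\psi\le2a,\qquad\psi<1-2c,\qquad3\psi\le1+2a-2c. \tag{10}$$
Given an integer $N$, we set $n=\lceil N^{1/\psi}\rceil$. Then $d\ge N$, $s\ge N^{a/\psi}$ and $\rho\asymp N^{-c/\psi}$. The assumed risk bound gives
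$$
\mathbb E\,h^2(P^*,\widehat P)=O\big(N^{1-\eta/\psi}/n\big). \tag{11}
$$

In this appendix $L=\log N$, and *negligible* means smaller than every power of $1/N$. All instances have $U_p=V_p=0$, and $\mu$ and $\nu$ are uniform on their supports.

Both reductions produce a table of independent Poisson counts with total mean at least $(2-o(1))n$. We list the corresponding word pairs in random order and keep the first $n$. Up to total variation $o(1)$, this is an independent sample from the normalized table of means.

### C.1. Two Kernels

The first lemma is a form of the rejection kernels of Hajek et al. (2015) and Ma and Wu (2015).

**Lemma 3.** *Let $0<q<p\le1$, and suppose that $1-(p-q)\le dQ_1/dQ_0\le p/q$. Map a bit $x$ to a draw from*
$$Q_0+\frac{x-q}{p-q}(Q_1-Q_0).$$
*This sends $\mathrm{Bernoulli}(q)$ to $Q_0$ and $\mathrm{Bernoulli}(p)$ to $Q_1$.*

**Proof.** The ratio bounds make the displayed measure nonnegative for $x\in\{0,1\}$. It has mass one and is affine in $x$. ∎

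**Lemma 4.** *Fix $\xi>0$ and $C_0>0$. Let $1\le\lambda\le N^{O(1)}$, $0<\sigma\le L^{-2}$ and $t=\sigma N^{-\xi}/\sqrt\lambda$. There is a polynomial-time kernel that, for every real $z$ with $|z|\le C_0$, maps $\mathcal N(\sigma z,1)$ to within total variation $O(N^{-3})$ of $\mathrm{Poisson}(\lambda g(tz)/g(0))$.*

**Proof.** Let $Q=\mathrm{Poisson}(\lambda)$ and $u=u(z)=g(tz)/g(0)-1$. The likelihood ratio of the target with respect to $Q$ is
$$\Lambda_y(z)=(1+u)^ye^{-\lambda u}.$$
Let $\mathcal Y=\{y\in\mathbb Z_{\ge0}:|y-\lambda|\le\sqrt\lambda L^2\}$. Its complement has negligible $Q$-mass. Set $R=1/(t\sqrt\lambda L^2)$, so that $R\ge N^\xi$ and $R\sigma=N^\xi/L^2$.

For complex $z$ with $|z|\le R$, analyticity of $g$ gives $|u|\le C/(\sqrt\lambda L^2)$. Hence, for $y\in\mathcal Y$,
$$\log\Lambda_y(z)=(y-\lambda)\log(1+u)+\lambda\big(\log(1+u)-u\big)=O(1).$$
Write $\Lambda_y(z)=\sum_j\pi_j(y)z^j$. Then $\pi_0=1$, and Cauchy's estimate gives $|\pi_j(y)|\le CR^{-j}$.

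Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, let $j_0=\lceil3/\xi\rceil$, and define
$$\varphi(x,y)=\sum_{j\le j_0}\pi_j(y)\,\sigma^{-j}\,\mathrm{He}_j(x).$$
For $|x|\le L$ we have $|\varphi-1|\le CL^3N^{-\xi}<1$. On such an input, the kernel outputs $y\in\mathcal Y$ with probability proportional to $Q(y)\varphi(x,y)$. On other inputs it outputs $0$.

We claim that the normalizing constant is $1$ up to a negligible error. On the disc $|z|\le R$,
$$\sum_{y\ge0}Q(y)\Lambda_y(z)=1,\qquad\sum_{y\ge0}Q(y)|\Lambda_y(z)|^2=e^{\lambda|u|^2}=O(1).$$
By Cauchy–Schwarz, $\sum_{y\in\mathcal Y}Q(y)\Lambda_y(z)-1$ is uniformly negligible on the disc. Its $j$th Taylor coefficient is therefore a negligible multiple of $R^{-j}$, which proves the claim.

Finally, let $x\sim\mathcal N(\sigma z,1)$. Then $\mathbb E\,\mathrm{He}_j(x)=(\sigma z)^j$, so
$$\mathbb E\,\varphi(x,y)=\sum_{j\le j_0}\pi_j(y)z^j=\Lambda_y(z)+O(N^{-3}).$$
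The event $|x|>L$ contributes negligibly, because $|\varphi|\le C(1+|x|)^{j_0}$. Summing against $Q(y)$ gives the result. ∎

### C.2. Proof of Theorem 2 when $\psi\le1/2$

Fix $\xi\in(0,1/2)$ with $6\xi<\eta/\psi$. Consider a planted clique instance on $N'$ vertices, with $k=\lfloor N'^{\,1/2-\xi}\rfloor$. Let $N$ be the largest power of two with $2N\le N'$. Keep the adjacency matrix between two fixed disjoint sets of $N$ vertices, and let $S_1,S_2$ be their intersections with the clique. Under the null these are empty. Under the alternative they have size $\asymp k$ with high probability.

*From edges to gaussians.* Apply Lemma 3 with $p=1$ and $q=1/2$ to the laws $\mathcal N(0,1)$ and $\mathcal N(L^{-2},1)$, each conditioned on $[-L,L]$. Their likelihood ratio is $1+o(1)$. Up to negligible error, we obtain a matrix $A$ equal to $L^{-2}\mathbf 1_{S_1}\mathbf 1_{S_2}^T$ plus independent standard gaussian noise.

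*Spreading the signal.* Let $\ell$ be the largest power of two not exceeding $N^{a/\psi-1/2}$. By (10), $1\le\ell\le\sqrt N$. Let $H$ be block diagonal, with $\ell\times\ell$ Hadamard blocks whose entries are $\pm1$. Then $H/\sqrt\ell$ is orthogonal. So $HAH^T/\ell$ has independent entries $\mathcal N(\sigma x_iy_j,1)$, where
$$x=H\mathbf 1_{S_1},\qquad y=H\mathbf 1_{S_2},\qquad\sigma=1/(\ell L^2).$$

A given block contains at least $j$ clique vertices with probability at most $(\ell k/N')^j\le N^{-j\xi}$. With high probability, every block therefore contains $O(1)$ of them. In that case $x$ and $y$ have bounded integer entries. Since $\|x\|^2=\ell|S_1|$ and $\|y\|^2=\ell|S_2|$, under the alternative each has $\asymp\ell k$ nonzero entries. Each has at most $\ell k$ of them, and $\ell k\le s$ and $\ell k=o(N)$.

*From gaussians to text.* Apply Lemma 4 to each entry, with $\lambda=2n/N^2\ge2$. Up to total variation $o(1)$, we obtain $n$ word pairs from $P_{\Theta^*}$, where $\Theta^*=txy^T$. By (10),
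$$t\lesssim N^{-\xi}N^{(3\psi-2a-1)/(2\psi)}\le N^{-\xi-c/\psi}=o(\rho).$$
Hence $\Theta^*\in\mathcal C(s,\rho)$.

*The test.* Let $P_0$ be uniform on $[N]^2$. Under the null, $P^*=P_0$. Under the alternative, pair each of the $\asymp(\ell k)^2$ cells with $x_iy_j\ne0$ with a distinct cell with $x_iy_j=0$. The values of $\sqrt{P^*}$ within each pair differ by $\gtrsim t/N$. Therefore
$$
h^2(P^*,P_0)\gtrsim\frac{t^2\ell^2k^2}{N^2}\asymp\frac{N^{1-4\xi}}{nL^4}.
$$
Report a clique if $h^2(\widehat P,P_0)>N^{1-5\xi}/n$. By (11), Markov's inequality and the triangle inequality for $h$, this test has vanishing error. This contradicts Conjecture 1. ∎

### C.3. Proof of Theorem 2 when $\psi>1/2$

Let $\alpha=2-1/\psi$, $\gamma=c/\psi$ and $\beta_0=(1+\alpha)/2+\gamma$. By (10), we have $\alpha>0$, $\alpha+2\gamma<1$ and $\beta_0\le a/\psi$. In particular, $\max\{1/2,\alpha+2\gamma\}<\beta_0<1$.

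Choose $\beta=\beta_0-\xi$, with $\xi>0$ so small that $\beta>\max\{1/2,\alpha+2\gamma\}$ and $2\xi<\eta/\psi$. Take the graph of Conjecture 2. Its planted set has size $k=\lfloor N^\beta\rfloor$, with $k\le s$ and $k=o(N)$.

Split the vertices into halves of sizes $N_1$ and $N_2$. With high probability, the planted set meets them in sets $S_1,S_2$ of size $(1/2+o(1))k$. We condition on such sets. Put
$$\lambda=\frac{2n}{N_1N_2}\asymp q,\qquad\theta=\frac{N^{-\gamma}}{L^2}.$$

*From edges to text.* Condition $\mathrm{Poisson}(2\lambda)$ and $\mathrm{Poisson}(2\lambda(1+\theta))$ on being at most $L$. This changes them negligibly. Up to negligible error, their likelihood ratio lies between
$$e^{-2\lambda\theta}=1-o(p-q)\qquad\text{and}\qquad(1+\theta)^L=1+o(N^{-\gamma}).$$
So Lemma 3 applies to each vertex pair between the two halves.

Split each resulting count by fair coin flips. Up to negligible error, we get two independent Poisson tables with means $\lambda(1+\theta\mathbf 1_{S_1\times S_2})$. The first table gives $n$ word pairs from $P_{\Theta^*}$, where
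$$\Theta^*=t\,\mathbf 1_{S_1}\mathbf 1_{S_2}^T,\qquad g(t)=(1+\theta)g(0).$$
Since $t\le K^2\theta=o(\rho)$, we have $\Theta^*\in\mathcal C(s,\rho)$.

*Approximate recovery.* The value of $N_1N_2P^*(i,j)$ is $1+\theta-o(\theta)$ on $S_1\times S_2$ and $1-o(\theta)$ elsewhere. Mark a cell if $N_1N_2\widehat P(i,j)\ge1+\theta/2$. Each misclassified cell contributes $\gtrsim\theta^2/N^2$ to $h^2(P^*,\widehat P)$. By (11), the expected number of misclassified cells is
$$O\big(L^4N^{2\beta_0-\eta/\psi}\big)=o(k^2).$$
Let $\widehat S_1$ and $\widehat S_2$ be the rows and columns with at least $k/4$ marks. A misclassified row or column contains at least $k/5$ misclassified cells. So, with high probability, $\widehat S_1$ and $\widehat S_2$ differ from $S_1$ and $S_2$ in $o(k)$ elements.

*Exact recovery.* Sum row $i$ of the second table over the columns in $\widehat S_2$. Given the first table and the estimator's output, this sum is Poisson. Its mean is $\lambda|\widehat S_2|$ if $i\notin S_1$, and $\lambda|\widehat S_2|(1+\theta-o(\theta))$ if $i\in S_1$.

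By Bernstein's inequality, thresholding at $\lambda|\widehat S_2|(1+\theta/2)$ fails with probability at most $\exp(-\lambda k\theta^2/C)$. This is negligible, because
$$\lambda k\theta^2\asymp N^{\beta-\alpha-2\gamma}/L^4.$$
A union bound shows that we recover $S_1$ exactly, and $S_2$ is recovered in the same way. This contradicts Conjecture 2. ∎

## Appendix D: Error Bound of Exhaustive Search

**Proof of Proposition 1.** For the upper bound, we first discard the shifts of words with frequency at most $1/n$, as in Appendix A. This costs $O(s/n)$ in squared weighted norm and leaves at most $(n+1)^{2s}$ choices of supports.

Fix the supports. Each nonzero row of $\Delta_UV_p^T$, and each nonzero column of $U_p\Delta_V^T$, lies in an $\ell_\infty$ ball of radius $4$ inside a known space of dimension at most $r$. Such a ball has a $1/n$-net of size at most $(1+8n)^r$.

The nonzero block of $\Delta_U\Delta_V^T$ has rank at most $r$ and norm at most $4s$. By the SVD, it is a product of two $s\times r$ factors with entries at most $2\sqrt s$ in absolute value. Rounding these factors to a grid of inverse-polynomial mesh gives a $1/n$-net of size $n^{O(sr)}$.

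After clipping to $[-1,1]$, we have $n^{O(sr)}$ score matrices, one of which is within $O(\sqrt{s/n})$ of $\Theta^*$ in weighted norm. Lemma 6 and (1) give the upper bound.

For the lower bound, let $\mu$ be uniform on $s$ words. Let $\nu$ be uniform on $2r$ words whose proxy context embeddings are $\pm e_1,\dots,\pm e_r$. Take $U_p=0$ and $\Delta_V=0$. Let the $s$ rows of $\Delta_U$ range over $\{-t,t\}^r$, where $t$ is a small constant multiple of $\sqrt{sr/n}$. In particular $t\le\min\{\rho,1\}$.

Flipping one of the $sr$ signs exchanges the probabilities of two cells and leaves the others unchanged. Different signs affect disjoint pairs of cells. The resulting Kullback–Leibler divergence and squared Hellinger distance are both of order $t^2/(sr)$, which is a small multiple of $1/n$. By Pinsker's inequality, no test determines a uniformly random sign with error below $1/4$. Summing the Hellinger loss over the $sr$ pairs of cells (Assouad's argument) gives risk $\gtrsim t^2$. ∎

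## Appendix E: Useful Lemmas

**Lemma 5 (Tropp 2012, Theorem 1.6).** *Let $A_l$ be independent mean-zero $p\times q$ matrices with $\|A_l\|\le R$. Let $v=\max\{\|\sum_l\mathbb EA_lA_l^T\|,\|\sum_l\mathbb EA_l^TA_l\|\}$. Then, for all $x>0$,*
$$\mathbb P\Big(\Big\|\sum_lA_l\Big\|\ge x\Big)\le(p+q)\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

**Lemma 6.** *Let $\mathcal F$ be a finite set of functions from $[d]^2$ to $[0,K^2]$, and let $f^*=f_{\Theta^*}$. Let $\mathbb P_{n'}$ denote the average over $n'$ fresh draws from $P^*$. A minimizer $\widehat f$ of $\|f\|_w^2-2\mathbb P_{n'}f$ over $\mathcal F$ satisfies*
$$\mathbb E\|\widehat f-f^*\|_w^2\le3\min_{f\in\mathcal F}\|f-f^*\|_w^2+\frac{C\log(2|\mathcal F|)}{n'}.$$

**Proof.** Write $u=f-f^*$. The criterion at $f$ minus the criterion at $f^*$ equals
$$\|u\|_w^2-2(\mathbb P_{n'}-P^*)u.$$
We have $|u|\le K^2$ and $P^*u^2\le K^2\|u\|_w^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, every $f\in\mathcal F$ satisfies
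$$|(\mathbb P_{n'}-P^*)u|\le\tfrac14\|u\|_w^2+\frac{C(\log(2|\mathcal F|)+x)}{n'}.$$
Compare $\widehat f$ with the best element of $\mathcal F$ on this event, and integrate over $x$. ∎
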